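# The Minimax Regret of Double Updating Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel based online learner usually fixes the weight of an example when it arrives. Zhao, Hoi and Jin (2011) proposed to revise one old weight per trial as well, while second-order methods revise all of them. We determine what these revisions are worth on arbitrary, non-separable data. Consider the truncated squared hinge loss, $T$ trials, dimension $d$, and comparators in the unit ball. The optimal expected regret of a learner that changes $k\ge2$ weights per trial is

$$\min\Big\{\sqrt T,\ d+\min\big\{d^2/k,\ (dT/k^2)^{1/3}\big\}\Big\}$$

up to powers of $\ln T$, for all $k$, $d$ and $T$. In particular, randomized double updating has polylogarithmic regret in low dimension, and we show the same for the Gaussian kernel. Both the second update and the randomness are necessary. Every single updating algorithm has regret $T^{1/2-o(1)}$ in dimension $\ln^2T$, and every deterministic double updating algorithm has regret $\Omega(\sqrt T)$ in dimension three.

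**Keywords:** online learning, kernel method, double updating, minimax regret, lower bounds

## 1. Introduction

Online kernel classifiers are weighted sums of past examples. The Perceptron and the Passive-Aggressive algorithms (Crammer et al., 2006) set each weight once. Zhao et al. (2011) argued that this is a real limitation, since a new example changes what the old weights should be. Their algorithm, DUOL, also adjusts the weight of one *auxiliary example*. It performs well in experiments, and its mistake bound subtracts a term for each successful double update.

That term depends on the run of the algorithm and can be zero, so the questions behind the proposal remain open. Can two updates achieve something that no single updating rule can? How close do they come to revising every weight? How many updates close the gap?

We answer these questions in terms of regret. Table 1 gives the rates, with the main result being Theorem 6.

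| Weights changed per trial | Optimal regret, up to powers of $\ln T$ |
|---|---|
| one, randomized | $T^{1/2-o(1)}$ for $d\ge\ln^2T$ |
| any fixed $k$, deterministic | $\sqrt T$ for $d>k$ |
| two, randomized | $\min\{d^2,\ (dT)^{1/3},\ \sqrt T\}$ |
| any $k\ge2$, randomized | $\min\{\sqrt T,\ d+\min\{d^2/k,\ (dT/k^2)^{1/3}\}\}$ |
| all (known) | $\min\{d,\sqrt T\}$ |

Table 1: Regret against the unit ball of $\mathbb R^d$.

Two consequences follow, both up to logarithms. First, double updating beats $\sqrt T$ exactly when unrestricted learning does, namely when $d\ll\sqrt T$. Second, matching the unrestricted rate takes $\min\{d,\sqrt T/d\}$ updates per trial, which never exceeds $T^{1/4}$.

Section 2 discusses earlier work. Section 3 gives two double updating algorithms, and Section 4 treats larger $k$. Section 5 proves the lower bounds and the minimax theorem. Sections 6 and 7 contain open questions and conclusions. Three longer proofs are in the appendices.

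## 2. Related Work

The closest work is Zhao et al. (2011), which builds on the dual ascent analysis of Shalev-Shwartz and Singer (2007). Online SVM solvers also revise a few weights per step (Bordes et al., 2005). Budget algorithms (Dekel et al., 2008) limit a different resource, the number of stored examples.

For the square loss, gradient descent is single updating and has regret $O(\sqrt T)$ (Cesa-Bianchi et al., 1996). Logarithmic and log-determinant regret is attained by ridge-type and Newton-type methods (Vovk, 2001; Azoury and Warmuth, 2001; Zhdanov and Kalnishkan, 2010; Calandriello et al., 2017), which may rewrite their whole expansion in a trial. Lower bounds for hypotheses in the span of the data (Kivinen et al., 1997) apply to both families and cannot separate them. We know of no earlier worst-case bound below $\sqrt T$ with a number of weight changes independent of the dimension, and of no regret lower bound in terms of that number.

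Lazy online learning limits how often the hypothesis changes (Sherman and Koren, 2021; Agarwal et al., 2023). The bound $\tilde O(T/S^2)$ of Sherman and Koren for $S$ switches and strongly convex losses is too weak for one of our regimes, so we prove the auxiliary statement that we need (Lemma 3).

Several of our tools adapt known ideas:

- Sampling in proportion to coefficients is Maurey's method (Pisier, 1981).
- The restoring term in Lemma 4 is in the spirit of the self-balancing walk (Alweiss et al., 2021).
- Telescoping over resolutions, and choosing one at random, come from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015).
- Recomputing when a determinant has grown follows Abbasi-Yadkori et al. (2011).
- Block sequences and multiscale processes appear in the lower bounds of Weinberger and Ordentlich (2002) and Dekel et al. (2014).

## 3. Double Updating with Small Regret

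### 3.1 Preliminaries and Notations

Let $\mathcal H$ be the RKHS of a kernel with $\kappa(x,x)\le1$. We write $x$ for $\kappa(x,\cdot)$, so that $f(x)=\langle f,x\rangle$ and $\|x\|\le1$. The examples $(x_1,y_1),\dots,(x_T,y_T)$, with $y_t\in\{-1,+1\}$, are arbitrary but fixed in advance. The horizon $T\ge2$ is known. After trial $t$ the learner holds

$$f_t=\sum_{s\le t}\alpha_{t,s}x_s,\qquad \alpha_{t,s}\in\mathbb R,\qquad f_0=0.$$

The learner is **$k$-updating** if, in every trial $t$, $\alpha_{t,s}\ne\alpha_{t-1,s}$ for at most $k-1$ indices $s<t$. Thus $k=1$ is single updating and $k=2$ is double updating. Memory and computation are unrestricted.

The learner predicts $\hat y_t=\operatorname{clip}(f_{t-1}(x_t))$, where $\operatorname{clip}$ is the projection onto $[-1,1]$. Its loss is

$$(\hat y_t-y_t)^2=\min\{4,\ \max(0,1-y_tf_{t-1}(x_t))^2\}.$$

This truncated squared hinge loss is at least one on every mistake. Define

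$$\operatorname{Reg}(f)=\mathbb E\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(f(x_t)-y_t)^2 .$$

For $\|f\|\le1$, the second sum is the squared hinge loss of $f$. Let $R_k(d,T)$ be the infimum, over randomized $k$-updating learners, of the supremum of $\operatorname{Reg}(f)$ over sequences in the unit ball of $\mathbb R^d$ and over $\|f\|\le1$. The letter $C$ denotes absolute constants.

Our algorithms run ridge regression in the background. Fix $r>0$. Let $u_t$ and $F_t$ be the minimizer and the minimum of $r\|f\|^2+\sum_{s\le t}(f(x_s)-y_s)^2$. With $K$ the kernel matrix of the whole sequence, put

$$A_t=rI+\sum_{s\le t}x_sx_s^\top,\quad c_t=y_t-u_{t-1}(x_t),\quad h_t=\langle x_t,A_t^{-1}x_t\rangle,\quad \Gamma(r)=\ln\det(I+K/r).$$

We use the following standard facts (Azoury and Warmuth, 2001; Zhdanov and Kalnishkan, 2010):

$$u_t-u_{t-1}=c_tA_t^{-1}x_t,\qquad F_T=\sum_tc_t^2(1-h_t),\qquad \sum_th_t\le\Gamma(r). \tag{1}$$

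Also $h_t\le1/r$ and $\Gamma(r)\le T/r$. In dimension $d$, $\Gamma(r)\le d\ln(1+T/r)$.

**Lemma 1** *Let $p,z\in\mathbb R$, $|y|\le1$, $c=y-p$ and $\lambda\in[0,1]$. Then*
$$(\operatorname{clip}(p+z)-y)^2\le(1-\lambda/2)c^2-2cz+2z^2+4\lambda .$$

**Proof** The left side is at most $(c-z)^2$ and at most $4$, hence at most $(c-z)^2-\lambda(c-z)^2+4\lambda$. Apply $(c-z)^2\ge c^2/2-z^2$ to the middle term. ■

### 3.2 Motivation

Since $rA_t^{-1}x_t=x_t-\sum_{s\le t}\langle x_s,A_t^{-1}x_t\rangle x_s$, the ridge step splits as

$$u_t-u_{t-1}=\frac{c_t}{r}x_t+\sum_{s\le t}b_{t,s}x_s,\qquad b_{t,s}=-\frac{c_t}{r}\langle x_s,A_t^{-1}x_t\rangle. \tag{2}$$

The first term is a single update. The second is the revision that single updating omits. Its coefficients measure the *conflict* between examples that DUOL uses, taken in the metric $A_t^{-1}$. Let $\mu_t=\sum_s|b_{t,s}|$. Because $\sum_{s\le t}\langle x_s,A_t^{-1}x_t\rangle^2\le h_t$, Cauchy–Schwarz gives

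$$\mu_t^2\le Tc_t^2h_t/r^2. \tag{3}$$

It is enough to perform this revision on average, provided that the resulting noise is small.

**Lemma 2** *Let $z_t=\langle f_{t-1}-u_{t-1},x_t\rangle$. Suppose that $\mathbb Ez_t=0$ for all $t$ and $\sum_t\mathbb Ez_t^2\le\nu\sum_t\mu_t^2+1$. If $r\ge4$ and $r^3\ge8\nu T$, then for all $f\in\mathcal H$,*
$$\operatorname{Reg}(f)\le r\|f\|^2+8\big(1+2\nu T/r^2\big)\Gamma(r)+2. \tag{4}$$

**Proof** Set $\lambda_t=2h_t(1+2\nu T/r^2)$, so that $\lambda_t\le2/r+4\nu T/r^3\le1$. By Lemma 1 and (3), the expected loss is at most
$$\sum_tc_t^2\Big(1-\frac{\lambda_t}2+\frac{2\nu Th_t}{r^2}\Big)+4\sum_t\lambda_t+2=\sum_tc_t^2(1-h_t)+4\sum_t\lambda_t+2 .$$
Now use (1) and the definition of $F_T$. ■

### 3.3 Sampling the Auxiliary Example

The first algorithm draws the auxiliary example in proportion to its conflict. It uses the weight of the new example to remove noise left by earlier draws.

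> **Algorithm 1** Sampled Double Updating
>
> For $t=1,\dots,T$:
> 1. Predict with $f_{t-1}$ and receive $y_t$.
> 2. Compute $c_t$, $z_t$ and the coefficients $b_{t,s}$ in (2).
> 3. Draw $s\le t$ with probability $|b_{t,s}|/\mu_t$.
> 4. Set $f_t=f_{t-1}+(c_t/r-z_t)x_t+\mu_t\operatorname{sign}(b_{t,s})x_s$.
>
> If $\mu_t=0$, omit step 3 and the last term.

**Theorem 1** *For every kernel, if $r\ge4$ and $r^3\ge8T$, Algorithm 1 satisfies (4) with $\nu=1$.*

**Proof** Let $e_t=f_t-u_t$. By (2), $e_t=(I-x_tx_t^\top)e_{t-1}+\xi_t$, where $\xi_t$ is independent of the past, $\mathbb E\xi_t=0$ and $\mathbb E\|\xi_t\|^2\le\mu_t^2$. By induction $\mathbb Ee_t=0$. Moreover,
$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2-\mathbb Ez_t^2+\mu_t^2 .$$
Sum over $t$ and apply Lemma 2. ■

For $\|f\|\le1$, the choice $r=4\sqrt T$ always gives $O(\sqrt T)$. If $\Gamma(r)=O((T/r)^p)$ with $0<p<1$, tuning $r$ gives $O(T^{(1+p)/(3+p)})$. This beats $\sqrt T$ for every such $p$.

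### 3.4 Lazy Double Updating

In low dimension it is better to change the target rarely and rewrite its weights over several trials.

**Lemma 3** *For every $r>0$ and price $\pi\ge1$, there is a randomized online algorithm with hypotheses $g_t\in\operatorname{span}(x_1,\dots,x_t)$ such that*
$$\mathbb E\sum_t\Big[(\operatorname{clip}(g_{t-1}(x_t))-y_t)^2+\pi\,\mathbf 1\{g_t\ne g_{t-1}\}\Big]\le F_T+C\pi(1+\Gamma(r))\ln^2T .$$

The algorithm and its analysis are in Appendix A.

**Theorem 2** *For every $k\ge2$, there is a $k$-updating learner in $\mathbb R^d$ with*
$$\operatorname{Reg}(f)\le\|f\|^2+C(d+d^2/k)\ln^3T\quad\text{for all }f .$$

**Proof** Keep a basis of the span of the data, adding $x_t$ whenever it is linearly independent of the current basis. Run Lemma 3 with $r=1$ and $\pi=4n$, where $n=\lceil d/(k-1)\rceil$. In each trial, correct $k-1$ of the weights that differ from the coordinates of $g_t$ in this basis, or all of them if fewer remain.

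Then $f_t=g_t$ unless $g$ has changed within the last $n$ trials. Each change therefore adds at most $4n=\pi$ to the loss. ■

**Corollary 1** *For a fixed Gaussian kernel on a bounded subset of $\mathbb R^p$, there is a double updating learner with $\operatorname{Reg}(f)\le\|f\|^2+O(\ln^{2p+4}T)$ for all $f\in\mathcal H$.*

The proof is in Appendix B.

## 4. Online Learning with $k$ Updates

Averaging $k-1$ independent draws in Algorithm 1 gives $\nu=1/(k-1)$. The optimal rate requires $\nu$ of order $1/k^2$, which we obtain in two steps.

Let $P_t=\sum_{s\le t}\mu_s$. Divide $(P_{t-1},P_t]$ into intervals of lengths $|b_{t,s}|$, and on the $s$-th interval put $v(p)=\operatorname{sign}(b_{t,s})x_s$. Let $M(p)=\int_0^pv$. By (2),
$$u_t=\sum_{s\le t}(c_s/r)x_s+M(P_t).$$
The path $M$ is deterministic, and it is known up to $P_t$ after trial $t$. We first approximate it at one resolution.

**Lemma 4** *For every $\gamma>0$ there is a random step function $W(p)$, computable from $v$ on $(0,p]$, with the following properties. It jumps at most once in each cell $((i-1)\gamma,i\gamma]$, by a multiple of $v$ at the jump point. Its error $E(p)=W(p)-M(p)$ has mean zero and covariance at most $\gamma^2I$ for all $p$.*

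**Proof** Draw independent uniform points $U_i$, one in each cell, and put $E_i=E(i\gamma)$. Start from $W(0)=0$. At $U_i$, jump by $(\gamma-\langle E_{i-1},v(U_i)\rangle)v(U_i)$.

For $p$ in cell $i$, let $\zeta=v(U_i)\mathbf 1\{U_i\le p\}$. Then $\gamma\mathbb E\zeta=M(p)-M((i-1)\gamma)$, so
$$E(p)=(I-\zeta\zeta^\top)E_{i-1}+\gamma(\zeta-\mathbb E\zeta).$$
The vector $E_{i-1}$ is independent of $\zeta$. By induction it has mean zero and covariance at most $\gamma^2I$. Hence $E(p)$ has mean zero and covariance at most $\gamma^2\,\mathbb E[(I-\zeta\zeta^\top)^2+\zeta\zeta^\top]$. This is at most $\gamma^2I$ because $\|\zeta\|\le1$. ■

A single resolution would have to accommodate the largest $\mu_t$. We instead follow the path coarsely at once, and refine it afterwards.

**Theorem 3** *For every $k\ge2$ there is $\nu\le\min\{1,\,C\ln^2T/k^2\}$ with the following property. For every kernel and every $r\ge4$ with $r^3\ge8\nu T$, some $k$-updating learner satisfies (4). In particular,*
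$$R_k(d,T)\le C\big(d+(dT/k^2)^{1/3}\big)\ln^2T.$$

**Proof** Let $J=\lceil\frac32\log_2T\rceil$ and $q=\lfloor(k-1)/(2J+1)\rfloor-1$. If $q<12$, use Theorem 1 with $\nu=1$.

Otherwise, take independent approximations $W_0,\dots,W_J$ from Lemma 4, with resolutions $\gamma_j=2^{-j}T/q$ and errors $E^0,\dots,E^J$. Define deterministic pointers by
$$p_j(0)=0,\qquad p_j(t)=\min\{P_t,\ p_j(t-1)+q\gamma_j\}.$$
They are nonincreasing in $j$. Since $r\|u_{t-1}\|^2\le T$, we have $|c_t|\le2\sqrt T$, and (3) gives $\mu_t\le T$. Thus $p_0(t)=P_t$. Writing $p_j$ for $p_j(t)$, the learner holds
$$f_t=\sum_{s\le t}\frac{c_s}rx_s+W_0(P_t)+\sum_{j=1}^J\big[W_j(p_j)-W_{j-1}(p_j)\big].$$
In one trial, each of the $2J+1$ terms involving $W$ meets at most $q+1$ cells. The learner is therefore $k$-updating.

Its error is
$$f_t-u_t=\sum_{j=1}^J\big[E^{j-1}(p_{j-1})-E^{j-1}(p_j)\big]+E^J(p_J).$$
These terms are independent and have mean zero. The $j$-th bracket has covariance at most $4\gamma_{j-1}^2I=16\gamma_j^2I$. It vanishes unless $t$ lies in $B_j=\{t:p_j(t)<P_t\}$.

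In a maximal run of consecutive trials in $B_j$, the pointer starts level with $P$, advances by $q\gamma_j$ per trial, and ends behind. So $\sum_{t\in B_j}\mu_t\ge q\gamma_j|B_j|$. Discarding the terms that are at most $q\gamma_j/2$ gives
$$|B_j|\le\frac2{q\gamma_j}\sum_t\mu_t\mathbf 1\{\mu_t>q\gamma_j/2\}.$$
Consequently,
$$\sum_t\mathbb Ez_t^2\le T\gamma_J^2+\frac{32}q\sum_t\mu_t\sum_{j:\,\gamma_j<2\mu_t/q}\gamma_j\le1+\frac{128}{q^2}\sum_t\mu_t^2 .$$
Apply Lemma 2 with $\nu=128/q^2$. For the last assertion take $r=4+2(\nu dT)^{1/3}$. ■

## 5. Lower Bounds

A trial with $x_t=0$ adds no regret, so shorter sequences can be padded. For randomized learners we use random sequences whose labels are independent signs of mean $\delta$, independent of the instances. If the comparator $f$ depends only on the instances, the expected regret is

$$\mathbb E\sum_t(\hat y_t^2-2\delta\hat y_t)+\mathbb E\sum_t\big(2\delta f(x_t)-f(x_t)^2\big). \tag{5}$$

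Some fixed sequence and comparator then attain at least this value.

### 5.1 Single Updating

We construct low-dimensional instances that behave like orthogonal ones for any learner that cannot revise a weight.

**Theorem 4** *Let $B\ge2$ and $J\ge1$ be integers with $\sqrt T\le B^J\le T$. If $d\ge BJ+1$, then $R_1(d,T)\ge4^{-J}\sqrt T/320$. In particular, $R_1(d,T)\ge T^{1/2-O(1/\ln\ln T)}$ for $d\ge\ln^2T$.*

**Proof** Let $b=B^J$, and use $T'=b\lfloor T/b\rfloor\ge T/2$ trials. At level $j\in\{1,\dots,J\}$, partition the trials into intervals of length $B^j$, each with $B$ equal consecutive parts. At level $J+1$, use intervals of length $b$. Let $I_j(t)$ be the level-$j$ interval containing $t$, and let $i_j(t)$ be the index of its part containing $t$.

Give each interval at each level an independent uniform sign $\omega_I$. Set
$$x_t=\bigoplus_{j=1}^{J+1}\omega_{I_j(t)}\phi_j(t),\qquad \phi_j(t)=\frac{\mathbf e_{i_j(t)}-\mathbf 1/B}{B^{(j-1)/2}}\in\mathbb R^B\ \ (j\le J),\qquad \phi_{J+1}(t)=\frac1{\sqrt b},$$
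where $\mathbf e_i$ is a coordinate vector. For $j\le J$, the inner product $\langle\phi_j(s),\phi_j(t)\rangle$ equals $B^{1-j}\mathbf 1\{i_j(s)=i_j(t)\}-B^{-j}$. Telescoping gives
$$\sum_{j:\,I_j(s)=I_j(t)}\langle\phi_j(s),\phi_j(t)\rangle=\mathbf 1\{s=t\}.$$
Thus $\|x_t\|=1$, and the score is
$$f_{t-1}(x_t)=\sum_{j=1}^{J+1}\omega_{I_j(t)}Z_j,\qquad Z_j=\sum_{s<\min I_j(t)}\alpha_s\,\omega_{I_j(s)}\langle\phi_j(s),\phi_j(t)\rangle .$$
The weight $\alpha_s$ is fixed in trial $s$. Hence $\omega_{I_j(t)}$ is independent of the collection formed by $Z_j$ and all terms of higher level.

To handle clipping, let $H_a(p)=a\operatorname{clip}(p)^2-\operatorname{clip}(p)$. For $a\ge2$ we claim
$$\tfrac12\big[H_a(p+z)+H_a(p-z)\big]\ge H_{a/2-1}(p). \tag{6}$$
Put $w=\operatorname{clip}(|p|+|z|)^2\ge\operatorname{clip}(p)^2$. The average of $\operatorname{clip}(p\pm z)^2$ is at least $w/2$. The average of $\operatorname{clip}(p\pm z)$ equals $\operatorname{clip}(p)$ if $|p|+|z|\le1$, and otherwise exceeds it by at most $1=w$. This proves (6).

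Apply (6) at levels $1,\dots,J+1$, starting with $a=2^{J+2}-2$ and ending with $H_0(0)=0$. We obtain $\mathbb E\hat y_t\le2^{J+2}\mathbb E\hat y_t^2$. With $\delta=2^{-J-3}$, the first sum in (5) is nonnegative.

Let $\Omega$ be the sum of the $T'/b$ signs at level $J+1$. Khintchine's inequality gives $\mathbb E|\Omega|\ge\sqrt{T'/(3b)}$. Let $f$ have last coordinate $\delta\operatorname{sign}(\Omega)/\sqrt3$ and all other coordinates zero. The second sum in (5) is at least
$$\tfrac23\delta^2\sqrt{T'}-\frac{\delta^2T'}{3b}\ge\tfrac13\delta^2\sqrt{T'}\ge\frac{4^{-J}\sqrt T}{320}.$$
For the last assertion take $B=\lceil\ln T\rceil$ and $J=\lceil\ln T/(2\ln B)\rceil$. ■

In dimension $\lceil\ln^2T\rceil$, Theorem 2 gives regret $O(\ln^7T)$. The second update thus reduces the regret from nearly $\sqrt T$ to polylogarithmic.

### 5.2 Deterministic Updating

**Theorem 5** *If $d>k\ge1$, every deterministic $k$-updating learner has regret at least $\sqrt T/(100k)$ on some sequence, against some $\|f\|\le1$.*

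**Proof** The first trial alone can force regret $1$, so assume $\sqrt T\ge N:=k+1$. Put $\varepsilon^2=1/(N\sqrt T)$. Take $N$ points with Gram matrix $\frac12(I-\mathbf 1\mathbf 1^\top/N)+\varepsilon^2\mathbf 1\mathbf 1^\top$.

Let $\alpha_i$ be the total weight on copies of point $i$, and let $\bar\alpha$ be the average of the $\alpha_i$. The score of point $i$ is $p+v_i$, where $p=N\varepsilon^2\bar\alpha$ and $v_i=(\alpha_i-\bar\alpha)/2$. Each trial leaves some $\alpha_i$ unchanged. Therefore an update from $(p,v)$ to $(p',v')$ satisfies
$$|p'-p|\le2(\|v\|_\infty+\|v'\|_\infty)/\sqrt T. \tag{7}$$

Let $S_t=\sum_{s\le t}y_s$. Before trial $t$, put $a_t=p-S_{t-1}/(2T)$. Choose $y_t=-1$ if $a_t\ge0$, and $y_t=1$ otherwise. Present a point with $y_tv_i\le-\|v\|_\infty/k$, which exists because $\sum_iv_i=0$. Stop if $|S_t|$ reaches $\lfloor\varepsilon T\rfloor$.

With $\rho_t=\min\{\frac12,\ |a_t|+\|v\|_\infty/k\}$, we have $y_t\hat y_t\le y_tS_{t-1}/(2T)-\rho_t$. If the game lasts $t'$ trials and $S=S_{t'}$, the learner's loss is therefore at least $t'-S^2/(2T)+2\sum_t\rho_t$.

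The function with value $S/T$ on all $N$ points has norm $|S|/(\varepsilon T)\le1$ and loss at most $t'-S^2/T$. So the regret is at least
$$S^2/(2T)+2\sum_t\rho_t .$$
If the stopping rule is triggered, the first term is at least $\varepsilon^2T/8\ge\sqrt T/(16k)$.

Otherwise, consider a window of $n=\lfloor\sqrt T\rfloor$ consecutive trials, and let $Q$ be its sum of $\rho_t$. Suppose $Q<\frac12$, so that $|a_t|\le\rho_t$ and $\|v\|_\infty\le k\rho_t$ throughout the window. The choice of labels gives $|a_{t+1}|\ge|a_t|+1/(2T)-|p'-p|$. By (7), in the $i$-th trial of the window,
$$|a_t|\ge(i-1)/(2T)-4kQ/\sqrt T .$$
Summing gives $Q\ge n(n-1)/(4T)-4kQ\ge1/20-4kQ$. Thus every window has $Q\ge1/(100k)$. There are at least $\sqrt T/2$ disjoint windows. ■

This applies to DUOL, with any deterministic choice of auxiliary examples and step sizes. The condition $d>k$ is sharp: when $k\ge d$, each ridge step is a combination of $x_t$ and at most $d-1$ earlier examples.

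### 5.3 Randomized $k$-Updating and the Minimax Rate

For $k\ge2$ the learner can revise weights after seeing part of an interval, which defeats the construction of Theorem 4. We therefore add noise coordinates at every time scale. They force any revision completed within that time scale to increase the variance of the learner's predictions.

Let $\Lambda=\lceil C_0\ln T\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Proposition 1** *Let $T$ and $b\ge1$ be powers of two, and let $1\le m\le d/(2\Lambda)$ be an integer. Suppose that $R=bm$ satisfies*
$$R\le\min\Big\{\frac{m^2}{k\Lambda},\ \Big(\frac{mT}{k^2\Lambda^8}\Big)^{1/3},\ \sqrt{T/8}\Big\}. \tag{8}$$
*Then $R_k(d,T)\ge R/(6\Lambda^4)$.*

The proof is in Appendix C. We can now establish the main result.

**Theorem 6** *For all $k\ge2$, $d\ge1$ and $T\ge2$,*
$$\frac{\Psi}{C\ln^7T}\le R_k(d,T)\le C\,\Psi\ln^3T,\qquad \Psi=\min\Big\{\sqrt T,\ d+\min\Big\{\frac{d^2}k,\ \Big(\frac{dT}{k^2}\Big)^{1/3}\Big\}\Big\}.$$

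**Proof** Theorems 1, 2 and 3 give the upper bound. For the lower bound we may assume, by padding, that $T$ is a power of two.

We first recall the standard bound for unrestricted learners. Let $d'=\min\{d,\lfloor\sqrt T\rfloor\}$. Present each of $d'$ coordinate vectors $n=\lfloor T/d'\rfloor$ times with uniform labels, whose sums we denote by $S_i$. Every learner has expected loss at least one per trial. The vector with coordinates $\operatorname{sign}(S_i)/(2\sqrt n)$ lies in the unit ball. It saves at least $1/\sqrt3-1/4$ per coordinate in expectation. Hence $R_k(d,T)\ge d'/4$.

Let $\Phi=\min\{\sqrt T,d^2/k,(dT/k^2)^{1/3}\}$, so that $\Psi\le\min\{d,\sqrt T\}+\Phi$. If $\Phi\le\Lambda^3\min\{d,\sqrt T\}$, we are done.

Otherwise $\Phi>\Lambda^3d$, which forces $d>\Lambda^3$. Take $m=\lfloor d/(2\Lambda)\rfloor\ge d/(4\Lambda)$. The right side of (8) is at least $\Phi/(16\Lambda^3)\ge m$. The largest admissible power of two $b$ therefore gives $R\ge\Phi/(32\Lambda^3)$. Proposition 1 completes the proof. ■

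## 6. Discussions and Future Directions

The resource measured here is the number of changed weights. Our algorithms run in polynomial time, but they maintain ridge regression and so compute more per trial than DUOL. They also use signed, unbounded weights, whereas DUOL keeps its dual variables in a fixed interval. The lower bounds apply under either convention. Whether the upper bounds hold under the box constraint is open.

The upper bounds hold in expectation on sequences fixed in advance. Some such restriction is necessary, because the proof of Theorem 5 applies to any learner whose current weights are visible to the adversary.

We have not determined the exact powers of $\ln T$, or the randomized single updating rate in constant dimension. The ordinary hinge loss also needs a different analysis, since our upper bounds use curvature.

## 7. Conclusions

We determined the minimax regret of $k$-updating online learning, up to logarithmic factors, for every $k\ge2$, dimension and horizon. The result confirms the premise of Zhao et al. (2011): fixed weights are a limitation that no choice of step sizes can remove. With randomization, revising one old weight per trial lowers the regret in low dimension from nearly $\sqrt T$ to polylogarithmic.

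## Appendix A. The Proof for Lemma 3

Let $J=1+\lceil\log_4T\rceil$. For $1\le j\le J$ put
$$q_j=4^{j-J},\qquad\theta_j^2=\pi Jq_j,\qquad\beta_j=2-j/J .$$

### A.1 The Algorithm

The algorithm works in stages. A stage beginning after trial $t_0$ freezes $u=u_{t_0}$ and $A=A_{t_0}$. In this appendix, write $|v|^2=\langle v,A^{-1}v\rangle$, $c_t=y_t-u(x_t)$ and $h_t=|x_t|^2$.

If a trial makes the stage's sum of $h_t$ exceed $1/8$, it is an *overflow* and ends the stage. All other trials are *regular*.

Regular trials are grouped into nested blocks. The *sum* of a block is $\sum c_tx_t$ over its trials. Each level-0 block is one trial. For $j\ge1$, the open level-$j$ block closes at the first trial at which a level-$(j-1)$ block closes and its own sum has norm $|\cdot|$ at least $\theta_j$. A new level-$j$ block then opens. The stage also ends when the level-$J$ block closes. Stages and blocks are deterministic.

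Let $Q_{j,t}$ be the total, just before trial $t$, of the closed level-$j$ blocks inside the open level-$(j+1)$ block. By construction, $|Q_{j,t}|<\theta_{j+1}$.

At the start of the stage, select level $j\in\{1,\dots,J-1\}$ with probability $q_j$. In trial $t$, predict with
$$u+(\beta_j/q_j)A^{-1}Q_{j,t}.$$
With the remaining probability, predict with $u$ throughout the stage. All these functions lie in the span of the past instances.

### A.2 The Analysis

Fix a stage with $n$ regular trials. Sums over $t$ refer to those trials. Let $D_j$ be the sum of the squared norms of its level-$j$ block sums, including the last open block. Let $z_t$ be the score minus $u(x_t)$.

Expanding squares gives $2\sum_t\langle c_tx_t,A^{-1}Q_{j,t}\rangle=D_{j+1}-D_j$. Hence
$$2\sum_tc_t\mathbb Ez_t=\sum_{j=1}^{J-1}\beta_j(D_{j+1}-D_j)=D_J+\frac1J\sum_{j=1}^JD_j-2D_1 . \tag{9}$$

We need four further estimates.

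1. The second moment satisfies $\mathbb Ez_t^2\le h_t\sum_{j<J}\beta_j^2\theta_{j+1}^2/q_j\le16\pi J^2h_t$.
2. A level-1 block without its last trial has sum of norm below $\theta_1$. So $D_1\le2n\theta_1^2+2\sum_tc_t^2h_t$.
3. At most $D_j/\theta_j^2$ level-$j$ blocks close. The hypothesis changes only when a block of the selected level closes or the stage ends. Since $q_J=1$, the expected price of changes, apart from an overflow, is at most $\sum_{j=1}^J\pi q_jD_j/\theta_j^2=\frac1J\sum_{j=1}^JD_j$.
4. At $u+v$, the ridge objective of time $t_0$ equals $F_{t_0}+\langle v,Av\rangle$. The stage adds at least $\sum_tc_t^2-2\langle v,\sum_tc_tx_t\rangle$. Minimizing over $v$, the increase $\Delta F$ of the minimum is at least $\sum_tc_t^2-D_J$.

Apply Lemma 1 with $\lambda_t=8h_t\le1$, and combine it with (9) and these estimates. The expected loss and price of the stage, apart from an overflow, is at most
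$$\Delta F+32(\pi J^2+1)\sum_th_t+4n\theta_1^2 .$$
An overflow costs at most $4+\pi$.

Let $h$ be the sum of $h_t$ over the whole stage, including any overflow. The log-determinant increases during the stage by at least $\ln(1+h)\ge\frac12\min\{h,\frac18\}$. Thus the regular $h_t$ total at most $2\Gamma(r)$ over all stages, and there are at most $16\Gamma(r)$ overflows. Finally, $T\theta_1^2\le\pi J$. Summing over stages proves the lemma. ■

## Appendix B. The Proof for Corollary 1

For this kernel, $\Gamma(1)=O(\ln^{p+1}T)$ uniformly over sequences of length $T$ (Srinivas et al., 2010, Theorem 5). Repeating each instance $T^6$ times shows that $\Gamma(T^{-6})=O(\ln^{p+1}T)$ as well.

Add $x_t$ to a dictionary if its distance from the dictionary's span exceeds $T^{-3}$. Each addition at least doubles $\det(I+T^6K')$, where $K'$ is the dictionary's kernel matrix. The dictionary size is thus at most a known integer $D=O(\ln^{p+1}T)$, and we may take $D\le T$.

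Run Lemma 3 with $r=1$ and $\pi=4D$. As in Theorem 2, track the projection of $g_t$ onto the dictionary's span, correcting one weight per trial. Changes of $g_t$ are paid for by $\pi$. Additions, and the rewriting that follows them, cost $O(D^2)$ in total.

In every other trial, projection changes the score by at most $T^{-3}\|g_{t-1}\|$. Appendix A gives $\|g_t\|\le\sqrt T+4\sqrt{\pi J/q_1}=O(T^{3/2})$. The loss is 4-Lipschitz in the score, so these errors total $O(1)$. ■

## Appendix C. The Proof for Proposition 1

Write $b=2^J$, $\epsilon=R^2/T\le1/8$ and $\delta=\Lambda^{-2}$. Since $J\le\log_2T$, we can make $(J+2)/\Lambda$ as small as needed by increasing $C_0$.

### C.1 The Sequence

For $1\le j\le J$ let $n_j=2^j$, and let $n_{J+1}=b$. At level $j$, partition the trials into intervals of length $n_j$, and let $I_j(t)$ contain $t$. For $j\le J$, let $\chi_j$ be $+1$ on the first half of each interval and $-1$ on the second. Let $\chi_{J+1}=1$.

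Then $\sum_j1/n_j=1$, and the Haar identity holds:
$$\sum_{j:\,I_j(s)=I_j(t)}\chi_j(s)\chi_j(t)/n_j=0\qquad(s\ne t). \tag{10}$$
Indeed, if there is a lowest common level $i$, it contributes $-2^{-i}$, and the higher levels contribute $2^{-i}$ in total.

Take mutually orthogonal spaces $U_j=\mathbb R^m$ and $V_j=\mathbb R^{m_j}$, where $m_j=kn_j\Lambda$. By (8), $m_j\le m$, so the total dimension is at most $2(J+1)m\le d$.

Draw independent uniform sign vectors, each normalized to unit length:

- $\omega_I\in U_j$ for every level-$j$ interval $I$;
- $\zeta_{j,t}\in U_j$ and $v_{j,t}\in V_j$ for every level $j$ and trial $t$.

The instances are
$$x_t=\sum_{j=1}^{J+1}\Big[\sqrt{\epsilon/n_j}\,\big(\chi_j(t)\omega_{I_j(t)}+\zeta_{j,t}\big)+v_{j,t}/\sqrt{2\Lambda}\Big].$$
They satisfy $\|x_t\|^2\le4\epsilon+(J+1)/(2\Lambda)\le1$. The labels are independent signs of mean $\delta$.

Let $\Omega$ be the sum of the $T/b$ vectors $\omega_I$ at level $J+1$. Let $\mathcal E$ be the event that:

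- **(a)** within each $U_j$, any two of the drawn vectors with different indices have inner product at most $\sqrt{\Lambda/m}$ in absolute value;
- **(b)** $\|\sum_sa_sv_{j,s}\|\ge\|a\|_2/2$ for every $j$ and every $a$ with at most $2kn_j$ nonzero entries;
- **(c)** $\|\Omega\|^2\le\Lambda T/b$.

By Hoeffding's inequality, each pair violates (a) with probability at most $2e^{-\Lambda/2}$. The same bound holds for the event that a given coordinate of $\Omega$ has square above $\Lambda T/(bm)$.

For (b) we use Lemma 5.1 of Baraniuk et al. (2008). It states that $s<n$ independent normalized sign vectors in $\mathbb R^n$ have least singular value at least $1/2$, except with probability $2\cdot24^se^{-cn}$, where $c>0$ is absolute. A union bound over supports shows that level $j$ fails with probability at most $2\exp(kn_j[2\ln(24T)-c\Lambda])$.

For large $C_0$, these bounds give $\Pr(\mathcal E^c)\le\delta/(60T)$.

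### C.2 The Learner

Let superscripts denote orthogonal projections, and define
$$\sigma_t^2=\sum_j\Big[\frac{\epsilon\|f_t^{U_j}\|^2}{n_jm}+\frac{\|f_t^{V_j}\|^2}{2\Lambda m_j}\Big],\qquad\rho_t=\min\{\sigma_t^2,1\},\qquad P=\mathbb E\sum_{t=0}^{T-1}\rho_t .$$
We set $f_t=0$ for $t\le0$.

*Step 1: noise is costly.* Write the score as
$$f_{t-1}(x_t)=\sum_j\sqrt{\epsilon/n_j}\,\chi_j(t)\langle f_{t-1},\omega_{I_j(t)}\rangle+\xi_t .$$
Given the past and all vectors $\omega_I$, the term $\xi_t$ is a Rademacher sum of variance $\sigma_{t-1}^2$. Its fourth moment is at most $3\sigma_{t-1}^4$. By the Paley–Zygmund inequality, $\xi_t^2\ge\sigma_{t-1}^2/2$ with probability at least $1/12$. By symmetry, the squared score is at least $\sigma_{t-1}^2/2$ with probability at least $1/24$. Hence
$$\sum_t\mathbb E\hat y_t^2\ge P/48. \tag{11}$$

*Step 2: reference times.* For a level-$j$ interval $I$ with first trial $t_I$, let $\tau(I)$ minimize $\sigma_\tau$ over $t_I-n_j\le\tau<t_I$. Then $f_{\tau(I)}$ is independent of $\omega_I$. Write $\tau_j=\tau(I_j(t))$, which depends on $t$. A minimum is at most an average, so $\sum_t\mathbb E\rho_{\tau_j}\le P$ for each $j$.

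Define
$$N_t=\xi_t\mathbf 1\{\sigma_{t-1}\le1\}+\sum_j\sqrt{\epsilon/n_j}\,\chi_j(t)\langle f_{\tau_j},\omega_{I_j(t)}\rangle\mathbf 1\{\sigma_{\tau_j}\le1\}.$$
Its $J+2$ terms have mean zero. Their second moments are at most $\mathbb E\rho_{t-1}$ and $\mathbb E\rho_{\tau_j}$, respectively. Since $\operatorname{clip}(p)\le p+p^2/4$ for all real $p$, Cauchy–Schwarz gives
$$\sum_t\mathbb E\operatorname{clip}(N_t)\le(J+2)^2P/4. \tag{12}$$

Call trial $t$ *good* if $\mathcal E$ holds, $\sigma_{t-1}\le1$, and $\sigma_{\tau_j}\le1$ for every $j$. The expected number of other trials is at most
$$(J+2)P+T\Pr(\mathcal E^c). \tag{13}$$

*Step 3: recent revisions change the score little.* In a good trial,
$$f_{t-1}(x_t)-N_t=\sum_j\sqrt{\epsilon/n_j}\,\chi_j(t)\sum_{s<t}\Delta^j_s\langle x_s,\omega_{I_j(t)}\rangle ,$$
where $\Delta^j_s=\alpha_{t-1,s}-\alpha_{\tau_j,s}$, and examples not yet seen have weight zero. Fewer than $2n_j$ trials separate $\tau_j$ from $t-1$. Thus $\Delta^j$ has at most $2kn_j$ nonzero entries.

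By (a),
$$\langle x_s,\omega_{I_j(t)}\rangle=\sqrt{\epsilon/n_j}\,\big(\chi_j(s)\mathbf 1\{s\in I_j(t)\}+\vartheta_{j,s}\big),\qquad|\vartheta_{j,s}|\le2\sqrt{\Lambda/m}.$$
If $s\in I_j(t)$, then $\Delta_s^j=\alpha_{t-1,s}$, which does not depend on $j$. By (10), the indicator terms therefore cancel for each $s$. This leaves
$$|f_{t-1}(x_t)-N_t|\le2\epsilon\sqrt{\Lambda/m}\sum_j\|\Delta^j\|_1/n_j .$$

Apply (b) to the $V_j$ component of $f_{t-1}-f_{\tau_j}$. It gives $\|\Delta^j\|_2\le4\Lambda\sqrt{m_j}\,(\sigma_{t-1}+\sigma_{\tau_j})$. By sparsity, $\|\Delta^j\|_1\le6kn_j\Lambda^{3/2}(\sigma_{t-1}+\sigma_{\tau_j})$. With $\eta=12k\epsilon\Lambda^2/\sqrt m$, we obtain
$$|f_{t-1}(x_t)-N_t|\le\eta\sum_j(\sigma_{t-1}+\sigma_{\tau_j})\le\sum_j\big(\rho_{t-1}+\rho_{\tau_j}+\eta^2/2\big). \tag{14}$$

*Step 4: summation.* In a good trial, $\hat y_t-\operatorname{clip}(N_t)$ is at most the right side of (14). In any trial it is at most $2$. By (12) and (13),
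$$\sum_t\mathbb E\hat y_t\le\Big[\frac{(J+2)^2}4+4(J+2)\Big]P+\frac{(J+1)T\eta^2}2+2T\Pr(\mathcal E^c).$$
For large $C_0$ the bracket is at most $1/(96\delta)$. By (8),
$$T\eta^2=\frac{144k^2\Lambda^4R^4}{mT}\le\frac{144R}{\Lambda^4}.$$
Combining with (11), and taking $144(J+1)\le\Lambda^2/12$, yields
$$\mathbb E\sum_t(\hat y_t^2-2\delta\hat y_t)\ge-\delta^2R/12-4\delta T\Pr(\mathcal E^c). \tag{15}$$

### C.3 The Comparator

Let $\psi=\delta R/(3T)$ and $f=\psi\sqrt{b/\epsilon}\,\Omega$. Then
$$f(x_t)=\psi\langle\Omega,\ \omega_{I_{J+1}(t)}+\zeta_{J+1,t}\rangle .$$
Hence $\mathbb Ef(x_t)=\psi$ and $\mathbb Ef(x_t)^2\le\psi^2(1+2T/R)\le3\psi^2T/R$. It follows that
$$\mathbb E\sum_t\big(2\delta f(x_t)-f(x_t)^2\big)\ge2\delta\psi T-3\psi^2T^2/R=\delta^2R/3 .$$

On $\mathcal E$, property (c) gives $\|f\|^2\le\delta^2\Lambda/9\le1$. Off $\mathcal E$, replace $f$ by zero. This loses at most $\delta^2T\Pr(\mathcal E^c)$, because $2\delta p-p^2\le\delta^2$ for all $p$.

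By (5) and (15), the expected regret is at least
$$\frac{\delta^2R}3-\frac{\delta^2R}{12}-5\delta T\Pr(\mathcal E^c)\ge\frac{\delta^2R}6=\frac R{6\Lambda^4}.$$
■
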